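# Sharp Error Bounds for the Adjusted Population Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adjusted population value decomposition (APVD) of Wang, Shen and Truong compresses a group of large matrices through two stages of singular value decomposition. Its known error bound adds the losses of the left and right bases, and so counts the first-stage loss twice. We determine the smallest valid bound in terms of the sums of squares discarded in the two stages. It holds for all data, ranks and truncation levels. We then compare the squared error of APVD with that of the optimal two-sided approximation when both target ranks equal $\ell$. If $\ell\ge2$ and each matrix contributes $\ell$ components, as originally recommended, the worst-case ratio is exactly $3.4864\ldots$, whereas existing results give $4$. With $k\ge3\ell$ components it is exactly $2$, the ratio of the two-dimensional singular value decomposition of the untruncated data. For $\ell\ge 2$ and $2\ell\le k\le3\ell$ it is at most $1+3\ell/k$ and within $2/(k-1)$ of this value.

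*Keywords:* Approximation ratio, Dimension reduction, Matrix-valued data, Singular value decomposition

## 1. Introduction

Imaging studies often record one large matrix per subject, and the collection may not fit in memory. It is then natural to compress each matrix separately and to estimate the group structure from the compressed pieces. This article determines how much accuracy one such procedure can lose.

A standard model represents all matrices in a common left basis and a common right basis. Ye [2] studied its least squares fit under the name *generalized low rank approximations of matrices* (GLRAM). The *two-dimensional singular value decomposition* (2DSVD) of Ding and Ye [3] estimates the two bases separately. It is a case of the higher-order *singular value decomposition* (SVD), so its squared error is at most twice the optimum [4]. Fahrbach and Ghadiri [5] showed that the approximation factor of the higher-order SVD is tight.

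To save memory, the *population value decomposition* of Crainiceanu et al. [6] pools only a few singular vectors from each subject. Wang et al. [1] scaled these vectors by their singular values and called the result the *adjusted population value decomposition* (APVD). Their main theorem bounds its error by the sum of the variance fractions lost on the left and on the right.

Each side of APVD is a distributed principal component analysis, and this one-sided problem is well studied [7, 8, 9, 10, 11]. In particular, Cohen et al. [9] showed that $\lceil\ell/\varepsilon\rceil$ components preserve the cost of every rank-$\ell$ projection, up to an additive constant, within a factor $1+\varepsilon$. Adding the two sides gives APVD the factor $2+2\varepsilon$, which is the best guarantee we know how to obtain from the literature. It equals $4$ for the tuning recommended in [1] and exceeds $2$ for every $\varepsilon>0$.

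We improve both guarantees by treating the two sides together. The key observation is that a direction discarded in the first stage can cost more than its own variance only by cancelling part of a retained direction inside the coefficient matrix. We compute the largest possible cancellation. This gives a bound that is best possible in terms of the discarded sums of squares. For equal ranks $\ell\ge2$, it also gives the exact worst-case ratio $3.4864\ldots$ under the recommended tuning. A separate argument shows that $3\ell$ components per subject reduce the ratio to exactly $2$.

Section 2 fixes the notation and reviews the existing bounds. Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. The model

Let $X_1,\dots,X_I$ be real $m\times n$ matrices, modelled as
$$X_i=LW_iR^T+E_i,$$
where $L$ and $R$ have $r_L$ and $r_R$ orthonormal columns. We write $\|\cdot\|$ for the Frobenius norm, $\Pi=LL^T$ and $\Gamma=RR^T$ for the two projections, and $\Pi^\perp,\Gamma^\perp$ for their complements. Given $L$ and $R$, the least squares reconstruction of $X_i$ is $\Pi X_i\Gamma$. The optimal two-sided and one-sided errors are
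$$\mathcal E_*=\min_{\Pi,\Gamma}\sum_i\|X_i-\Pi X_i\Gamma\|^2,\qquad \mathcal E_L=\min_\Pi\sum_i\|\Pi^\perp X_i\|^2,\qquad \mathcal E_R=\min_\Gamma\sum_i\|X_i\Gamma^\perp\|^2 .$$
Thus $\mathcal E_*$ is the global minimum of the GLRAM criterion, and $\mathcal E_L,\mathcal E_R\le\mathcal E_*$.

### 2.2. Review of APVD and existing bounds

Let $d_{i1}\ge d_{i2}\ge\cdots$ be the singular values of $X_i$, continued by zeros. For a matrix $X$ with a fixed SVD, let $X^{[k]}$ be the sum of the first $k$ terms. Given positive integers $k_i^u$ and $k_i^v$, APVD proceeds as follows.

1. Multiply the first $k_i^u$ left singular vectors of each $X_i$ by their singular values and collect them as the columns of $P$. Form $Q$ likewise from the first $k_i^v$ right singular vectors.
2. Let $\hat L$ contain $r_L$ leading left singular vectors of $P$, and let $\hat R$ contain $r_R$ leading left singular vectors of $Q$.

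Put $\hat\Pi=\hat L\hat L^T$ and $\hat\Gamma=\hat R\hat R^T$. The error of APVD and its normalized version are
$$\mathcal E=\sum_i\|X_i-\hat\Pi X_i\hat\Gamma\|^2,\qquad r=\mathcal E/S,\qquad\text{where } S=\sum_i\|X_i\|^2 .$$

Let $\theta^u$ be the smallest ratio $\|X_i^{[k_i^u]}\|^2/\|X_i\|^2$ over the nonzero $X_i$, and let $\theta^P=\|\hat\Pi P\|^2/\|P\|^2$. Define $\theta^v$ and $\theta^Q$ analogously. Theorem 1 of [1] states that
$$r\le(1-\theta^u\theta^P)+(1-\theta^v\theta^Q).\tag{1}$$
If $k_i^u\ge r_L/\varepsilon$ and $k_i^v\ge r_R/\varepsilon$ with $0<\varepsilon\le1$, the argument of [9, Lemma 4 and Theorem 7], applied to each side, gives
$$\mathcal E\le(1+\varepsilon)(\mathcal E_L+\mathcal E_R)\le(2+2\varepsilon)\,\mathcal E_*.\tag{2}$$
The error of 2DSVD is at most $\mathcal E_L+\mathcal E_R$ [4].

Our upper bounds hold however ties between singular values are resolved. Our examples may use a particular resolution. Appendix A shows that an arbitrarily small perturbation removes the ties, and that the examples can be centered as in [1].

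## 3. Theoretical properties

The first stage discards $t_i^u=\sum_{j>k_i^u}d_{ij}^2$ on the left of $X_i$ and $t_i^v=\sum_{j>k_i^v}d_{ij}^2$ on the right. Define
$$\tau=\sum_i\min(t_i^u,t_i^v),\qquad \delta=\sum_i|t_i^u-t_i^v|,\qquad a=\|\hat\Pi^\perp P\|^2,\qquad b=\|\hat\Gamma^\perp Q\|^2 .$$
Here $\tau$ is the first-stage loss common to both sides, $\delta$ is the first-stage loss on one side only, and $a,b$ are the second-stage losses. All four are by-products of the algorithm. Since $a+\sum_it_i^u=S-\theta^P\|P\|^2\le S(1-\theta^u\theta^P)$, and similarly on the right,
$$(\delta+a+b+2\tau)/S\le(1-\theta^u\theta^P)+(1-\theta^v\theta^Q).\tag{3}$$

### 3.1. The best possible bound for the two-sided approximation

For $a,b,\tau\ge0$, define
$$\Phi(a,b,\tau)=\sup_{\lambda>0,\ \lambda\ge\max(a,b,\tau)}g(\lambda),\qquad g(\lambda)=\lambda+\tau-\left(\sqrt{\frac{(\lambda-a)(\lambda-b)}{\lambda}}-\frac{\sqrt{ab\tau}}{\lambda}\right)^{2}.$$

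**Theorem 1.** *For all data, ranks and truncation levels,*
$$\mathcal E\le\delta+\Phi(a,b,\tau).\tag{4}$$
*Moreover, $\Phi(a,b,\tau)\le\tau+(\sqrt a+\sqrt b)^2$, and for all $\alpha,\beta\ge0$,*
$$\Phi(a,b,\tau)\le a\cosh^2\alpha+b\cosh^2\beta+\tau\left(1+e^{-2(\alpha+\beta)}\right).\tag{5}$$
*If $0<\tau\le6\sqrt{ab}$, the minimum of the right side of (5) equals $\Phi(a,b,\tau)$.*

By (3), the choice $\alpha=\beta=0$ already implies (1). When $\tau>0$, the right side of (5) has negative partial derivatives at the origin. Hence (4) is strictly stronger than (1) whenever $\tau>0$. If $a$, $b$ and $\delta$ are small compared with $\tau$, it gains a factor of nearly two.

The next theorem shows that no smaller function of the four losses bounds the error. The total $S$ is not prescribed in it.

**Theorem 2.** *Let $a,b,\tau>0$ and $r_L=r_R=\ell\ge1$. There are data with $k_i^u=k_i^v=\ell$ and these values of $a,b,\tau$ for which equality holds in (4). If $\ell\ge2$ and the truncation levels may vary, the same is true with any prescribed $\delta>0$.*

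The bound can also be written in the variance fractions of [1].

**Corollary 1.** *If $k_i^u=k_i^v$ for every $i$, and $\theta=\theta^u=\theta^v$, then*
$$r\le\Phi\big(\theta(1-\theta^P),\ \theta(1-\theta^Q),\ 1-\theta\big).$$

For example, take $\theta=0.7$ and $\theta^P=\theta^Q=0.99$. Then (1) gives $r\le0.614$, while Corollary 1 gives $r\le0.328$.

### 3.2. Connections of APVD with GLRAM and 2DSVD

The following theorem strengthens (2).

**Theorem 3.**

*(i) If $0<\varepsilon\le1$, $k_i^u\ge r_L/\varepsilon$ and $k_i^v\ge r_R/\varepsilon$ for all $i$, then $\mathcal E\le\Phi(1,1,\varepsilon)\,\mathcal E_*$, where $\Phi(1,1,\varepsilon)<2+2\varepsilon$.*

*(ii) If $k_i^u\ge r_L+r_R$ and $k_i^v\ge2r_L+r_R$ for all $i$, then $\mathcal E\le\mathcal E_L+\mathcal E_R\le2\,\mathcal E_*$.*

Under (ii), APVD satisfies the error bound of 2DSVD with no additional term, whatever the values of $m$, $n$ and $I$. The roles of the two sides can be exchanged by transposition.

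### 3.3. The worst-case ratio

Let $\rho(\ell,k)$ be the supremum of $\mathcal E/\mathcal E_*$ over all dimensions and all data with $\mathcal E_*>0$, when $r_L=r_R=\ell$ and $k_i^u=k_i^v=k$. Substituting $\lambda=q^{-2}$ in the definition of $\Phi$ gives the constant
$$\rho_*=\Phi(1,1,1)=3+\max_{0<q\le1}\{2q-q^2(1+q)^2\}=3.4864\ldots$$
The maximum is attained at the root $q=0.3981\ldots$ of $q(1+q)(1+2q)=1$.

**Theorem 4.**

*(i) For $\ell\ge2$, we have $\rho(\ell,\ell)=\rho_*$.*

*(ii) For $\ell\ge1$ and $k\ge3\ell$, we have $\rho(\ell,k)=2$. For $\ell\ge2$ and $\ell\le k\le3\ell-2$, we have $\rho(\ell,k)>2$.*

*(iii) For $\ell\ge2$ and $2\ell\le k\le3\ell$,*
$$1+\frac{3\ell}{k}-\frac{2}{k-1}\le\rho(\ell,k)\le1+\frac{3\ell}{k}.$$

Table 1 compares these values with (2).

| Components per subject | Bound (2) | Theorem 4 | Sharpness |
|---|---|---|---|
| $k=\ell$ | $4$ | $3.4864\ldots$ | exact for $\ell\ge2$ |
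| $k=2\ell$ | $3$ | $5/2$ | exact as $\ell\to\infty$ |
| $k=3\ell$ | $8/3$ | $2$ | exact for $\ell\ge1$ |

Table 1: Upper bounds on $\mathcal E/\mathcal E_*$ for equal ranks $\ell$.

## 4. Conclusions

We have found the best error bound for APVD in terms of the sums of squares that it discards. For equal ranks $\ell\ge2$, the recommended tuning has worst-case ratio $3.4864\ldots$. Three times as many components give the worst-case ratio of 2DSVD, and this number is optimal to within one component.

We have not determined $\rho(1,1)$, the exact ratio for $\ell<k<3\ell$, or the exact ratios for unequal ranks. In particular, our upper and lower bounds need not agree for $\ell<k<2\ell$, even as $\ell\to\infty$. A bound that also uses $S$ can be smaller than (4) when the losses are a large part of $S$.

## Appendix A. Proofs

For a single matrix $X$, write $t(k)=\|X-X^{[k]}\|^2$. Call a triple $(\mu,\nu,\omega)$ of positive numbers *valid* if
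$$\|X-\Pi X\Gamma\|^2\le\mu\|\Pi^\perp X^{[k]}\|^2+\nu\|X^{[k']}\Gamma^\perp\|^2+\max\{t(k),t(k')\}+\omega\min\{t(k),t(k')\}\tag{A.1}$$
for all $X$, all $k,k'\ge1$ and all orthogonal projections $\Pi,\Gamma$.

Since $PP^T=\sum_iX_i^{[k_i^u]}(X_i^{[k_i^u]})^T$, we have
$$a=\sum_i\|\hat\Pi^\perp X_i^{[k_i^u]}\|^2=\min_{\operatorname{rank}\Pi=r_L}\sum_i\|\Pi^\perp X_i^{[k_i^u]}\|^2,\tag{A.2}$$
and likewise for $b$. Summing (A.1) over the subjects shows that every valid triple satisfies
$$\mathcal E\le\delta+\mu a+\nu b+(1+\omega)\tau.\tag{A.3}$$

We construct valid triples from a scalar inequality. Consider parameters $p_1,p_2,\kappa_1,\kappa_2,\gamma\ge0$, $\omega>0$ and $x_0,z_0\in(0,1)$. Set
$$\mu=1+p_1+\kappa_1,\qquad\nu=1+p_2+\kappa_2,\qquad p=1+p_1,\qquad\kappa=1+\kappa_2,$$
and define the following polynomials in $(x,z)$:
$$A=px+p_2z,\qquad B=px+\kappa z,\qquad C=\omega+\kappa_1x+\kappa z,$$
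$$G_1=xz+p_1x+p_2z,\qquad G_2=xz+\omega+\kappa_1x+\kappa_2z,\qquad G=G_1G_2-xz(1-x)(1-z).$$
Call the parameters *admissible* if
$$\omega p_2=\mu x_0^2,\qquad\omega p_1=\nu z_0^2,\qquad p_1\kappa_1x_0^2=p_2\kappa_2z_0^2,\qquad G(x_0,z_0)=0,\tag{A.4}$$
$$C(x_0,z_0)=\gamma(1-x_0),\qquad\gamma^2\le p\,\omega,\qquad(\kappa_1+\gamma)^2\le\mu/\nu.\tag{A.5}$$

**Lemma 1.** *Let the parameters be admissible and let $x,z\in[0,1]$. Put $s=\sqrt x$, $c=\sqrt{1-x}$, $s'=\sqrt z$ and $c'=\sqrt{1-z}$. Then for all real $h,y,t$,*
$$F:=Ah^2+By^2+Ct^2-2\gamma cs\,yt-(sc'h+ss'y-cs't)^2\ge0 .$$

**Proof.** By continuity we may assume $x,z>0$. Put
$$\Delta=BC-\gamma^2x(1-x)=(p\omega-\gamma^2)x+\kappa\omega z+(p\kappa_1+\gamma^2)x^2+\kappa\mu xz+\kappa^2z^2.\tag{A.6}$$
By (A.5), $\Delta>0$, so the first four terms of $F$ form a positive definite quadratic form. By the Cauchy–Schwarz inequality for this form, it suffices to prove
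$$\frac{x(1-z)}A+z\,\frac{xC+(1-x)B-2\gamma x(1-x)}{\Delta}\le1 .$$
The second term equals $z(1-x)/C+xz\{C-\gamma(1-x)\}^2/(C\Delta)$. Also $G_1=A-x(1-z)$ and $G_2=C-z(1-x)$, so $G=AC-x(1-z)C-z(1-x)A$. The claim therefore reduces to
$$xzA\,\{C-\gamma(1-x)\}^2\le G\Delta.\tag{A.7}$$

Expanding $G$ gives
$$G=\mu x^2z+\nu xz^2+\omega p_1x+\omega p_2z+p_1\kappa_1x^2+p_2\kappa_2z^2+(\omega+p_1\kappa_2+p_2\kappa_1-1)xz .$$
It follows that
$$G=\mu z(x-x_0)^2+\nu x(z-z_0)^2+\left(\sqrt{p_1\kappa_1}\,x-\sqrt{p_2\kappa_2}\,z\right)^2,$$
because by (A.4) the two sides differ by a constant multiple of $xz$ and both vanish at $(x_0,z_0)$.

By (A.5), $C-\gamma(1-x)=(\kappa_1+\gamma)(x-x_0)+\kappa(z-z_0)$. The Cauchy–Schwarz inequality now gives
$$xz\{C-\gamma(1-x)\}^2\le G\left\{\frac{(\kappa_1+\gamma)^2}{\mu}x+\frac{\kappa^2}{\nu}z\right\}.$$
To obtain (A.7), it is enough that $A$ times the expression in braces be at most $\Delta$. Its coefficients of $x^2$, $xz$ and $z^2$ are, respectively,
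$$\frac{p(\kappa_1+\gamma)^2}{\mu}=p\kappa_1+\gamma^2-\frac{\kappa_1(p-\gamma)^2}{\mu},$$
$$\frac{p\kappa^2}{\nu}+\frac{p_2(\kappa_1+\gamma)^2}{\mu}\le\frac{p\kappa^2+p_2}{\nu}\le p\kappa\le\kappa\mu,\qquad\text{and}\qquad\frac{p_2\kappa^2}{\nu}\le\kappa^2 .$$
Here we used (A.5), $\mu=p+\kappa_1$ and $\nu=\kappa+p_2$. Each is at most the corresponding coefficient in (A.6), and the linear terms of (A.6) are nonnegative. $\square$

**Lemma 2.** *For admissible parameters, (A.1) holds whenever $k\ge k'$.*

**Proof.** We may assume $X\ne0$ and $k\le\operatorname{rank}X$. Write $X=H+M+T$, where $H=X^{[k']}$ and $H+M=X^{[k]}$. Then (A.1) says that
$$N:=\|\Pi X\Gamma\|^2+\mu\|\Pi^\perp(H+M)\|^2+\nu\|H\Gamma^\perp\|^2+\omega\|T\|^2-\|H\|^2\ge0 .$$
Append $k$ zero rows and $k'$ zero columns to $X$, and extend $\Pi$ and $\Gamma$ by zero. This does not change $N$.

We use the classical principal vectors of two subspaces [12]. Choose an orthonormal basis $u_1,\dots,u_k$ of the column space $\mathcal U$ of $H+M$ in which the matrix $(u_i^T\Pi u_j)$ is diagonal, with entries $c_i^2$ and $c_i\ge0$. Put $x_i=1-c_i^2$ and $s_i=\sqrt{x_i}$. If $0<c_i<1$, let
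$$u_i'=(\Pi u_i-c_i^2u_i)/(c_is_i).$$
Otherwise let $u_i'$ be the $i$th appended coordinate vector. The $u_i'$ are orthonormal and orthogonal to $\mathcal U$, so the vectors $\bar u_i=c_iu_i+s_iu_i'$ are orthonormal. If $c_i>0$, then $\bar u_i=\Pi u_i/c_i$ lies in the range of $\Pi$. If $c_i=0$, then $\bar u_i^TX=0$.

Apply the same construction to $\Gamma$ and the row space $\mathcal V$ of $H$. This gives $v_j,v_j',c_j',s_j',z_j$ and $\bar v_j=c_j'v_j+s_j'v_j'$ for $j\le k'$. Complete the $v_j'$ to an orthonormal basis of $\mathcal V^\perp$. For the new indices $j>k'$, set $v_j=\bar v_j=0$, $c_j'=1$ and $s_j'=z_j=0$.

We have $u_i'^TXv_j=0$, since $Xv_j\in\mathcal U$. The remaining entries are
$$h_{ij}=u_i^TXv_j=u_i^THv_j,\qquad y_{ij}=u_i^TXv_j'=u_i^TMv_j',\qquad t_{ij}=u_i'^TXv_j'=u_i'^TTv_j'.$$
The relations $H^TM=0$ and $MT^T=0$ give
$$\sum_ih_{ij}y_{ij}=0\ \text{ for each }j,\qquad\sum_jy_{ij}t_{ij}=0\ \text{ for each }i.\tag{A.8}$$
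The ordering of the singular values gives $\|u_i^TX\|\ge\|u_i'^TX\|$ for each $i$, and $\|Xv_j\|\ge\|Xv_j'\|$ for $j\le k'$. Hence
$$\sum_j(h_{ij}^2+y_{ij}^2-t_{ij}^2)\ge0\ \text{ for each }i,\qquad\sum_i(h_{ij}^2-y_{ij}^2-t_{ij}^2)\ge0\ \text{ for }j\le k'.\tag{A.9}$$

Summing over both indices, we also have
$$\|\Pi X\Gamma\|^2\ge\sum(\bar u_i^TX\bar v_j)^2,\qquad\|\Pi^\perp(H+M)\|^2=\sum x_i(h_{ij}^2+y_{ij}^2),$$
$$\|H\Gamma^\perp\|^2=\sum z_jh_{ij}^2,\qquad\|T\|^2\ge\sum t_{ij}^2,\qquad\|H\|^2=\sum h_{ij}^2 .$$
Thus, with the indices suppressed,
$$N\ge\sum_{i,j}\left\{(cc'h+cs'y+ss't)^2+\mu x(h^2+y^2)+(\nu z-1)h^2+\omega t^2\right\}.$$
The first square equals $(c'h+s'y)^2+zt^2-(sc'h+ss'y-cs't)^2$. Each summand is therefore
$$F+\kappa_1x(h^2+y^2-t^2)+\kappa_2z(h^2-y^2-t^2)+2c's'\,hy+2\gamma cs\,yt .$$
The first term is nonnegative by Lemma 1. The next two have nonnegative sums by (A.9), and the last two sum to zero by (A.8). $\square$

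**Lemma 3.** *The following triples are valid.*

*(I) For $\alpha,\beta>0$: $\ \mu=\cosh^2\alpha$, $\ \nu=\cosh^2\beta$, $\ \omega=e^{-2(\alpha+\beta)}$.*

*(II) For $\varphi,\psi\in(0,\pi/2)$ with $\tan^2\varphi+3\tan\varphi\tan\psi+\tan^2\psi\le1$, and $\chi=\varphi+\psi$:*
$$\mu=\frac{\sin2\chi}{\sin2\varphi},\qquad\nu=\frac{\sin2\chi}{\sin2\psi},\qquad\omega=\sin^2\chi\,\tan\varphi\tan\psi .$$

**Proof.** Each family is closed under exchanging $\mu$ and $\nu$. By transposition and Lemma 2, it suffices to give admissible parameters.

(I) Put $w=e^{-\alpha-\beta}$, take $\kappa_1=\kappa_2=0$, and let
$$p_1=\sinh^2\alpha,\quad p_2=\sinh^2\beta,\quad x_0=\frac{w\sinh\beta}{\cosh\alpha},\quad z_0=\frac{w\sinh\alpha}{\cosh\beta},\quad\gamma=\frac{w\cosh\alpha}{\cosh\beta}.$$
The first three conditions in (A.4) are immediate. Since $2w\sinh(\alpha+\beta)=1-w^2$, we have
$$G=z(x\cosh\alpha-w\sinh\beta)^2+x(z\cosh\beta-w\sinh\alpha)^2,$$
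which gives the fourth. The equality in (A.5) reduces to $we^\beta+\sinh\alpha=\cosh\alpha$. Both inequalities follow from $\gamma^2=w^2\mu/\nu$. For later use, at $(x_0,z_0)$ we have
$$G_1=w\tanh\alpha\tanh\beta\cosh(\alpha+\beta),\qquad G_2=\frac{w^2\cosh(\alpha+\beta)}{\cosh\alpha\cosh\beta}.\tag{A.10}$$

(II) Let $s_1,c_1$ be the sine and cosine of $\varphi$, and $s_2,c_2$ those of $\psi$. The hypothesis is equivalent to $Z:=c_1c_2\cos\chi-\sin^2\chi\ge0$, so $\chi<\pi/2$. Take $x_0=s_1^2$, $z_0=s_2^2$ and
$$p_1=\frac{c_1s_2^2\cot\chi}{s_1},\quad p_2=\frac{c_2s_1^2\cot\chi}{s_2},\quad\kappa_1=\frac{s_2Z}{c_1\sin\chi},\quad\kappa_2=\frac{s_1Z}{c_2\sin\chi},\quad\gamma=\frac{s_2\sin\chi}{c_1}.$$
Then $\kappa_1+\gamma=s_2c_2\cot\chi$, and
$$1+p_1+\kappa_1=1+\frac{s_2\cos\chi}{s_1}-\frac{s_2\sin\chi}{c_1}=1+\frac{s_2\cos(\chi+\varphi)}{s_1c_1}=\frac{\sin2\chi}{\sin2\varphi}.$$
The formula for $\nu$ follows by symmetry.

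Both $\omega p_2$ and $\mu x_0^2$ equal $s_1^3\sin\chi\cos\chi/c_1$, and the second condition in (A.4) is the mirror image of this. Both sides of the third equal $s_1^3s_2^3Z\cot\chi/\sin\chi$. Furthermore,
$$p_1x_0+p_2z_0=\omega+\kappa_1x_0+\kappa_2z_0=s_1s_2\cos\chi,$$
so at $(x_0,z_0)$,
$$G_1=G_2=s_1s_2c_1c_2.\tag{A.11}$$
This gives $G(x_0,z_0)=0$ and $C(x_0,z_0)=c_1s_2\sin\chi=\gamma(1-x_0)$.

Finally, $s_1c_1-s_2c_2=(s_1^2c_2^2-c_1^2s_2^2)\cot\chi$ and $\sin^2\chi\ge4s_1c_1s_2c_2$. Hence
$$\frac{p\omega}{\gamma^2}=\frac{(1+p_1)s_1c_1}{s_2c_2}=1+\frac{s_1^2c_2\cot\chi}{s_2}\ge1,\qquad\frac{\nu(\kappa_1+\gamma)^2}{\mu}=s_1c_1s_2c_2\cot^2\chi\le\frac14 .\qquad\square$$

**An extremal pair.** Let $\lambda>0$ satisfy $\lambda\ge\max(a,b,\tau)$. Put $s_1=\sqrt{a/\lambda}$, $s_2=\sqrt{b/\lambda}$ and $c_j=\sqrt{1-s_j^2}$, and define
$$Y^\pm=\sqrt\lambda\begin{pmatrix}c_1\\\pm s_1\end{pmatrix}\begin{pmatrix}c_2&\pm s_2\end{pmatrix}-\sqrt\tau\begin{pmatrix}s_1\\\mp c_1\end{pmatrix}\begin{pmatrix}s_2&\mp c_2\end{pmatrix}.$$
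This is an SVD, and we take the first term as the rank-one truncation. Keeping only the upper left entry of $Y^\pm$ causes the squared error $g(\lambda)$. The left Gram matrices of the two truncations sum to $2\operatorname{diag}(\lambda-a,a)$, and the right ones sum to $2\operatorname{diag}(\lambda-b,b)$.

Apply (A.1) to $Y^+$ with $k=k'=1$ and $\Pi=\Gamma=\operatorname{diag}(1,0)$, and take the supremum over $\lambda$. Every valid triple then satisfies
$$\Phi(a,b,\tau)\le\mu a+\nu b+(1+\omega)\tau.\tag{A.12}$$

**Proof of Theorem 1.** Inequality (5) follows from (A.12), Lemma 3 and continuity. The other bound on $\Phi$ follows from
$$g(\lambda)-a-b-\tau=2\sqrt{\frac{ab\tau(\lambda-a)(\lambda-b)}{\lambda^3}}-\frac{ab}{\lambda}-\frac{ab\tau}{\lambda^2}\le2\sqrt{ab}.$$
By (A.3), inequality (4) follows once we show that
$$\Phi(a,b,\tau)=\inf\{\mu a+\nu b+(1+\omega)\tau:\ (\mu,\nu,\omega)\text{ is valid}\}.\tag{A.13}$$
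If $ab\tau=0$, then $\Phi=a+b+\tau$, which is also the infimum over family (I). We therefore assume $a,b,\tau>0$. By (A.12), it suffices to find a valid triple and a number $\lambda\ge\max(a,b,\tau)$ with $\mu a+\nu b+(1+\omega)\tau=g(\lambda)$.

Suppose that the parameters of Lemma 3 satisfy $a=\lambda x_0$ and $b=\lambda z_0$. Expanding and using $G(x_0,z_0)=0$ gives
$$\mu a+\nu b+(1+\omega)\tau-g(\lambda)=\left(\sqrt{\lambda G_1}-\sqrt{\tau G_2}\right)^2+(\lambda-\tau)(\kappa_1x_0+\kappa_2z_0),\tag{A.14}$$
where $G_1$ and $G_2$ are evaluated at $(x_0,z_0)$. We choose the parameters so that the right side vanishes.

The right side of (5) tends to infinity with $\alpha+\beta$. Its derivative in $\alpha$ is negative at $\alpha=0$, and likewise for $\beta$. It thus has a minimizer with $\alpha,\beta>0$, at which
$$a\sinh2\alpha=b\sinh2\beta=2\tau e^{-2(\alpha+\beta)}.$$
With $\eta_1=e^\alpha\sinh\alpha$ and $\eta_2=e^\beta\sinh\beta$, these equations read
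$$\frac\tau a=\eta_1(1+\eta_1)(1+2\eta_2),\qquad\frac\tau b=\eta_2(1+\eta_2)(1+2\eta_1).\tag{A.15}$$

*Case 1: $\eta_1\eta_2\le1$.* Use family (I) at this minimizer, and let $\lambda=\tau/(\eta_1\eta_2)\ge\tau$. Then
$$x_0=\frac{\eta_2}{(1+\eta_1)(1+2\eta_2)}=\frac a\lambda,$$
and similarly $z_0=b/\lambda$. In particular $\lambda>a,b$. By (A.10), $G_1/G_2=\eta_1\eta_2=\tau/\lambda$. Since $\kappa_1=\kappa_2=0$, (A.14) vanishes.

*Case 2: $\eta_1\eta_2>1$.* Put $\zeta_j=\eta_j/\sqrt{\eta_1\eta_2}<\eta_j$, so that $\zeta_1\zeta_2=1$. By (A.15),
$$\frac a\tau<\frac{\zeta_2}{3+\zeta_1+2\zeta_2},\qquad\frac b\tau<\frac{\zeta_1}{3+2\zeta_1+\zeta_2}.$$
We can thus define $\varphi,\psi\in(0,\pi/2)$ by $\sin^2\varphi=a/\tau$ and $\sin^2\psi=b/\tau$. They satisfy
$$\tan^2\varphi<\frac{\zeta_2}{3+\zeta_1+\zeta_2},\qquad\tan^2\psi<\frac{\zeta_1}{3+\zeta_1+\zeta_2},$$
so the hypothesis of family (II) holds. With $\lambda=\tau$, (A.14) vanishes by (A.11).

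This proves (A.13), and shows that the supremum defining $\Phi$ is attained when $a,b,\tau>0$. In Case 2, multiplying the two equations in (A.15) gives
$$\tau/\sqrt{ab}\ge q(1+q)(1+2q)>6,\qquad\text{where } q=\sqrt{\eta_1\eta_2}.$$
Hence $\tau\le6\sqrt{ab}$ forces Case 1, which proves the last assertion. $\square$

**Proof of Theorem 2.** Form $Y^\pm$ with a maximizing $\lambda$, and choose $K>0$ with $K^2>\lambda+\delta$. Let $e_j$ denote the coordinate vectors. Take the three matrices
$$(Y^+/\sqrt2)\oplus KI_{\ell-1},\qquad(Y^-/\sqrt2)\oplus KI_{\ell-1},\qquad Ke_1e_1^T .$$
Truncation to rank $\ell$ discards $\tau$ in total, and
$$PP^T=\operatorname{diag}(\lambda-a+K^2,\ a,\ 2K^2,\dots,2K^2).$$
The matrix $QQ^T$ is the same with $b$ in place of $a$. APVD therefore discards the second coordinate on both sides. Its second-stage losses are $a$ and $b$, and $\mathcal E=g(\lambda)=\Phi(a,b,\tau)$.

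For $\ell\ge2$ and $\delta>0$, add the subject $Ke_1e_1^T+\sqrt\delta\,e_3e_2^T$ with $k^u=2$ and $k^v=1$. The projections and $a,b,\tau$ are unchanged. The one-sided first-stage loss becomes $\delta$, and $\mathcal E$ increases by $\delta$. $\square$

**Proof of Corollary 1.** Let $\bar\theta=1-\tau/S\ge\theta$. For a valid triple, put $\xi=\mu(1-\theta^P)+\nu(1-\theta^Q)$. By (A.3),
$$r\le\bar\theta\xi+(1-\bar\theta)(1+\omega).$$
If $\xi\le1+\omega$, replacing $\bar\theta$ by $\theta$ does not decrease the right side. Otherwise the replacement gives a number that is at least $1\ge r$. Now apply (A.13). $\square$

**Proof of Theorem 3.** We begin with a one-sided estimate of the kind used in [9]. Let $\Pi$ have rank $\ell\le k$, and put $H=X^{[k]}$ and $T=X-H$. Let $d$ be the $(k+1)$st singular value of $X$. There is a number $\sigma\in[0,\ell]$ such that
$$\|\Pi T\|^2\le\sigma d^2,\qquad\|\Pi^\perp H\|^2\ge(k-\ell+\sigma)d^2.\tag{A.16}$$
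This is trivial if $d=0$. Otherwise take $\sigma=\ell-\sum_{j\le k}\|\Pi u_j\|^2$, where the $u_j$ are now the left singular vectors of $X$. Since $k\sigma\le\ell(k-\ell+\sigma)$, it follows that $\|\Pi T\|^2\le(\ell/k)\|\Pi^\perp H\|^2$.

We also have $\|\Pi^\perp X\|^2=\|\Pi^\perp H\|^2+\|\Pi^\perp T\|^2$. Hence, for $\mu\ge1\ge\xi\ge0$,
$$\mu\|\Pi^\perp H\|^2+\xi\|T\|^2\le(\mu+\xi\ell/k)\,\|\Pi^\perp X\|^2.\tag{A.17}$$

(i) Let $\Pi_*,\Gamma_*$ attain $\mathcal E_*$, and take a triple from family (I). By (A.2) and (A.3),
$$\mathcal E\le\sum_i\left\{\mu\|\Pi_*^\perp X_i^{[k_i^u]}\|^2+\nu\|X_i^{[k_i^v]}\Gamma_*^\perp\|^2+\max(t_i^u,t_i^v)+\omega\min(t_i^u,t_i^v)\right\}.$$
For each $i$, apply (A.17) with $\xi=1$ on the side with the larger first-stage loss and with $\xi=\omega$ on the other. Both $\|\Pi_*^\perp X_i\|$ and $\|X_i\Gamma_*^\perp\|$ are at most $\|X_i-\Pi_*X_i\Gamma_*\|$. Thus
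$$\mathcal E\le\{\mu+\nu+(1+\omega)\varepsilon\}\,\mathcal E_* .$$
By Theorem 1, the minimum of this factor over family (I) is $\Phi(1,1,\varepsilon)$. It is less than $2+2\varepsilon$, the value at $\alpha=\beta=0$.

(ii) We have
$$\|X_i-\hat\Pi X_i\hat\Gamma\|^2=\|\hat\Pi^\perp X_i\|^2+\|X_i\hat\Gamma^\perp\|^2-\|\hat\Pi^\perp X_i\hat\Gamma^\perp\|^2 .$$
The matrix $X_i-\hat\Pi^\perp X_i\hat\Gamma^\perp$ has rank at most $r_L+r_R$. By the Eckart–Young theorem, the subtracted term is at least $\sum_{j>r_L+r_R}d_{ij}^2$.

Let $\Pi_0,\Gamma_0$ attain $\mathcal E_L,\mathcal E_R$. Put $T_i^u=X_i-X_i^{[k_i^u]}$ and $T_i^v=X_i-X_i^{[k_i^v]}$. By (A.2),
$$\sum_i\|\hat\Pi^\perp X_i\|^2\le\sum_i\left\{\|\Pi_0^\perp X_i^{[k_i^u]}\|^2+\|T_i^u\|^2\right\}=\mathcal E_L+\sum_i\|\Pi_0T_i^u\|^2,$$
and similarly on the right. Consequently, for any truncation levels,
$$\mathcal E\le\mathcal E_L+\mathcal E_R+\sum_i\Big\{\|\Pi_0T_i^u\|^2+\|T_i^v\Gamma_0\|^2-\sum_{j>r_L+r_R}d_{ij}^2\Big\}.\tag{A.18}$$
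A projection of rank $\ell$ retains at most the sum of the $\ell$ largest squared singular values. The hypotheses therefore give
$$\|\Pi_0T_i^u\|^2\le\sum_{j=r_L+r_R+1}^{2r_L+r_R}d_{ij}^2,\qquad\|T_i^v\Gamma_0\|^2\le\sum_{j=2r_L+r_R+1}^{2r_L+2r_R}d_{ij}^2 .$$
The two index ranges are disjoint, so every expression in braces in (A.18) is nonpositive. $\square$

**Proof of Theorem 4.** *Upper bounds.* Those in (i) and (ii) follow from Theorem 3. For (iii), put $\xi=3\ell/k-1\in[0,1/2]$. Apply (A.16) to $X_i$ and $\Pi_0$. Since $\sum_{j>2\ell}d_{ij}^2\ge(k-2\ell)d^2+\|T_i^u\|^2$, we obtain
$$2\|\Pi_0T_i^u\|^2-\sum_{j>2\ell}d_{ij}^2\le(\sigma-k+2\ell)d^2=\{\xi k-(\ell-\sigma)\}d^2\le\xi(k-\ell+\sigma)d^2\le\xi\|\Pi_0^\perp X_i\|^2 .$$
Average this with its counterpart on the right and substitute in (A.18). The result is
$$\mathcal E\le(1+\xi/2)(\mathcal E_L+\mathcal E_R)\le(1+3\ell/k)\,\mathcal E_* .$$

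*The lower bound $2$.* Take the subjects $e_je_j^T$ for $j=1,\dots,\ell+1$. Both Gram matrices are the identity, so APVD may discard $e_1$ on the left and $e_2$ on the right. Then $\mathcal E=2$ and $\mathcal E_*=1$, for every $k$. No truncation occurs, so the example applies to 2DSVD as well.

*The lower bound in (i).* From now on, let $Y^\pm$ be the extremal pair for $a=b=\tau=1$ and the maximizing $\lambda$, which exceeds $4$. Take the two subjects $Y^\pm\oplus I_{\ell-1}$, and let the truncation discard the second term of $Y^\pm$. Both Gram matrices equal $2\operatorname{diag}(\lambda-1,1,\dots,1)$. APVD may discard the second coordinate on both sides, which gives $\mathcal E=2\rho_*$. Discarding the third coordinate instead costs $2$. The subjects have rank $\ell+1$, so $0<\mathcal E_*\le2$.

*The remaining lower bounds.* Let $k\ge\ell\ge2$, and label the coordinate vectors of $\mathbb R^{\ell+k-1}$ as $e_1,\dots,e_\ell,f_1,\dots,f_{k-1}$. Let $O$ be the permutation matrix on the $f$ coordinates that exchanges $f_j$ and $f_{\ell-1+j}$ for $j\le\min(\ell-1,k-\ell)$ and fixes the others. Take the subjects
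$$X^\pm=Y^\pm\oplus I_{\ell-2}\oplus O,\qquad\sqrt2\,e_1e_j^T,\qquad\sqrt2\,e_je_1^T\qquad(3\le j\le\ell).$$
The rank-$k$ truncation of $X^\pm$ may consist of the first term of $Y^\pm$ and the block $O$. Both Gram matrices are then twice the identity plus a positive multiple of $e_1e_1^T$. APVD may therefore retain $e_1,f_1,\dots,f_{\ell-1}$ on both sides.

Each of $X^\pm$ then loses
$$\rho_*+(\ell-2)+(k-1)-\max(2\ell-1-k,0),$$
and the other subjects lose $4(\ell-2)$ in total. Retaining $e_1,\dots,e_\ell$ instead costs $2(k-1)$. Also $\mathcal E_*>0$, since $X^\pm$ has rank greater than $\ell$. Hence
$$\rho(\ell,k)\ge1+\frac{\min(3\ell,\ k+\ell+1)-6+\rho_*}{k-1}.$$
If $k\le3\ell-2$, the numerator is at least $k-4+\rho_*>k-1$, which completes (ii). If $2\ell\le k\le3\ell$, the bound exceeds
$$1+\frac{3\ell-3}{k-1}=1+\frac{3\ell}{k}-\frac{3(k-\ell)}{k(k-1)}\ge1+\frac{3\ell}k-\frac2{k-1},$$
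which completes (iii). $\square$

**Centering and ties.** Replacing each $X_i$ by the pair $\pm X_i/\sqrt2$ centers the data. It leaves $a,b,\tau,\delta,\mathcal E$ and $\mathcal E_*$ unchanged.

To remove ties, first add small equal multiples of all outer products of a column of $\hat L$ with a column of $\hat R$ as new subjects. This adds positive multiples of $\hat\Pi$ and $\hat\Gamma$ to $PP^T$ and $QQ^T$, so the selected eigenspaces become unique. Then separate the positive singular values of each subject, in the chosen order, by much smaller amounts. The output of APVD is now unique, and by continuity all the quantities above change arbitrarily little. No tie-breaking rule can therefore improve the bounds shown to be sharp in Theorems 2 and 4.

## References

[1] D. Wang, H. Shen, Y. Truong, Efficient dimension reduction for high-dimensional matrix-valued data, Neurocomputing 190 (2016) 25–34.

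[2] J. Ye, Generalized low rank approximations of matrices, Mach. Learn. 61 (2005) 167–191.

[3] C. Ding, J. Ye, 2-dimensional singular value decomposition for 2D maps and images, in: Proc. SIAM Int. Conf. Data Mining, 32–43, 2005.

[4] L. De Lathauwer, B. De Moor, J. Vandewalle, A multilinear singular value decomposition, SIAM J. Matrix Anal. Appl. 21 (2000) 1253–1278.

[5] M. Fahrbach, M. Ghadiri, A tight lower bound for the approximation guarantee of higher-order singular value decomposition, arXiv:2508.06693, 2025.

[6] C. M. Crainiceanu, B. S. Caffo, S. Luo, V. M. Zipunnikov, N. M. Punjabi, Population value decomposition, a framework for the analysis of image populations, J. Am. Stat. Assoc. 106 (2011) 775–790.

[7] D. Feldman, M. Schmidt, C. Sohler, Turning big data into tiny data: constant-size coresets for k-means, PCA and projective clustering, in: Proc. ACM-SIAM Symp. Discrete Algorithms, 2013.

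[8] M.-F. Balcan, V. Kanchanapally, Y. Liang, D. Woodruff, Improved distributed principal component analysis, arXiv:1408.5823, 2014.

[9] M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu, Dimensionality reduction for k-means clustering and low rank approximation, in: Proc. ACM Symp. Theory of Computing, 2015, arXiv:1410.6801.

[10] M. A. Iwen, B. W. Ong, A distributed and incremental SVD algorithm for agglomerative data analysis on large networks, arXiv:1601.07010, 2016.

[11] C. Himpe, T. Leibner, S. Rave, Hierarchical approximate proper orthogonal decomposition, arXiv:1607.05210, 2016.

[12] P. R. Halmos, Two subspaces, Trans. Amer. Math. Soc. 144 (1969) 381–389.
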